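\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Rl}{\mathbb{R}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\cu}{\mathcal{U}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\rD}{\,\mathrm{d}}
\newcommand{\ev}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{A Short Proof of Horizon-Independent Rates in Off-Policy Value and Gradient Estimation for Deterministic Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evaluating a deterministic policy from logged data is difficult when actions are continuous, because the logged actions almost never equal the prescribed ones. Kallus and Uehara proposed kernelized doubly robust estimators of the policy value and gradient whose mean-squared errors have orders $n^{-4/5}$ and $n^{-4/7}$ at every horizon. We give one short proof of both results, including the leading bias, the leading variance, and the explicit constants. It uses one Taylor expansion, one exact identity and its derivative, and one martingale. The nuisance estimates are never expanded, so several conditions on their derivatives can be dropped. The original hypotheses need three corrections, and we show by example that the theorems fail if any one is omitted.
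\end{abstract}

\section{Introduction}

In offline reinforcement learning (RL), a new policy must be assessed from trajectories that another policy generated. Doubly robust methods do so by combining an estimated $q$-function with an estimated density ratio. For a deterministic policy with continuous actions no such ratio exists, and a standard remedy is to smooth the policy with a kernel \citep{KZ}. \citet{KU}, henceforth KU, showed that smoothing need not make the convergence rate depend on the horizon, provided one uses marginal density ratios. Their main results, Theorems 4 and 5 of the arXiv version, give the bias, variance, and mean-squared error (MSE) of a value estimator (MDRK) and a gradient estimator (MPGK).

KU analyze the two estimators separately. For each, they expand the nuisance errors around the prescribed action, expand a product of transition densities to obtain the bias, and compute the variance of the estimator with true nuisances. We know of no other proof of these theorems.

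In this paper, we prove both theorems at once from three observations. First, the smoothed value is the convolution of a product kernel with a single smooth function on $\Rl^H$, so both bias terms are Laplacians. Second, the effect of nuisance estimation on the mean is an exact product of errors. It can be bounded without expansion, and its derivative is the corresponding identity for the gradient. Third, only the most singular kernel term matters for the variance, so each estimator can be compared directly with a martingale. Table~\ref{tab:comparison} summarizes the differences. The proof, in Appendix~\ref{sec:proofs}, invokes no result of KU or of the other papers we cite.

Read literally, the two theorems of KU are false. The product-rate condition must also pair adjacent time steps, the variance claims need that condition in mean square, and the kernel must put little mass outside the support of the behavior policy. We prove all the conclusions with these three corrections, and Section~\ref{sec:examples} gives a counterexample for each omission.

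\begin{table}[t]
\centering
\caption{The two proofs. The last row lists the orders of action derivatives of $\hat q$ and $\hat\pi$ that are assumed consistent, apart from the product-rate condition.}\label{tab:comparison}
{\small
\begin{tabular}{lll}\toprule
 & KU & This paper\\\midrule
Smoothing bias & two expansions of products of densities & one Laplacian (Lemma~\ref{lem:bias})\\
Nuisance bias & Taylor expansions of nuisance errors & one identity (Lemma~\ref{lem:mean})\\
Variance & two computations with true nuisances & one martingale (Lemma~\ref{lem:var})\\
Derivatives & up to 1 (value), up to 2 (gradient) & none\\\bottomrule
\end{tabular}}
\end{table}

\section{Preliminaries}

\paragraph{Problem set up}
We work in the setting of KU. A Markov decision process runs for $H$ steps, with states $s_t$, real actions $a_t$, and rewards $r_t\in[0,R_{\max}]$. Its densities are $p_1(s_1)$, $p_t(r_t\mid s_t,a_t)$, and $p_{t+1}(s_{t+1}\mid s_t,a_t)$. A superscript $(i)$ denotes the $i$th derivative in the action, and $\|f\|_{1,\infty}=\max\{\|f\|_\infty,\|f^{(1)}\|_\infty\}$. The reward and transition densities are $C^3$ in the action and satisfy
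\[
\sup_{s,a}\int|p^{(i)}_t(r\mid s,a)|\rD r\le G^{(i)}_1,\qquad
\sup_{s,a}\int|p^{(i)}_{t+1}(s'\mid s,a)|\rD s'\le G^{(i)}_2,\qquad i=1,2,3.
\]

The evaluation policy is $a_t=\tau_t(s_t)\in(0,1)$. We write $\E_\ev$ for expectation under it, $q^\ev_t,v^\ev_t$ for its $q$- and $v$-functions, and $J=\E_\ev\sum_tr_t$ for its value. For gradient estimation, $\tau_t(s)$ is differentiable in a finite-dimensional parameter $\theta$ with $\|\nabla\tau_t(s)\|\le\Upsilon$, and the target is $Z=\nabla J$.

The data are $n$ independent trajectories $(S_t,A_t,R_t)_{t\le H}$ from a behavior policy $\pi_t(a\mid s)$, and $\E$ refers to their law. Each $\pi_t(\cdot\mid s)$ has support $[0,1]$, on which $1/\pi_t\le C_1$. The ratio $w^\ev_t$ of the densities of $s_t$ under the evaluation and behavior policies is at most $C_2$. All $q$- and $v$-functions at time $H+1$, true or estimated, are zero.

Estimators are cross-fitted. The sample is split into halves $\cu_1,\cu_2$, and in the empirical average $\P_n$ each trajectory is evaluated with nuisances fitted on the other half. Nuisance estimates are bounded by a fixed constant. Every condition on them is imposed on both folds.

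\paragraph{Integral kernels}
The kernel satisfies $\int k=1$ and $\int uk(u)\rD u=0$. Put $M_2(k)=\int u^2k(u)\rD u$ and $\Omega^{(j)}_2(k)=\int(k^{(j)})^2$. With bandwidth $h$, the kernelized policy is
\[
\kappa_t(s,a)=h^{-1}k\bigl((a-\tau_t(s))/h\bigr).
\]
We write $\E_\Kcal$ for expectation under it, $J^\Kcal$ for its value, and $q_t,v_t,w_t$ for its $q$-function, $v$-function, and state density ratio. Their $\theta$-gradients are $d^q_t,d^v_t,d^w_t$. If $k$ takes negative values, these objects are defined by the same integrals, and nothing below changes.

\paragraph{Regularity conventions}
We make explicit the regularity that the calculations in KU use.
\begin{itemize}
\item The densities and the $q$-nuisances are defined, and their suprema are taken, over all actions the kernel can reach. For ease of notation we take this set to be $\Rl$.
\item Smoothness of the densities is meant in $L^1$, the norm of the bounds $G^{(i)}$, so that one may differentiate under the integral. Up to order two this already follows from pointwise smoothness and those bounds. Only the gradient theorem uses order three.
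\item The bounded nuisance estimates include both $\hat\pi_t$ and $1/\hat\pi_t$ on $[0,1]$. The density $\pi_t$ is continuous in $a\in[0,1]$, and for gradients $\|\pi_t\|_{1,\infty}<\infty$.
\item We have $\int(1+u^2)|k(u)|\rD u<\infty$ and $k\in L^2$. For gradients, $k$ is absolutely continuous and $k^{(1)}\in L^1\cap L^2$.
\end{itemize}

\paragraph{Background on Smoothing and Double Robustness}
For $H=1$, kernelized estimators are analyzed by \citet{KZ} and \citet{CL}, and derivative effects by \citet{ZC}. The ingredients of our proof have the following precedents. \citet[Section 5]{MMMP} write the value of a policy with additive noise as an average of values of shifted deterministic policies, and deduce a first-order bound. We use the same representation to second order. Action Laplacians describe the effect of smoothing on temporal-difference updates in \citet{Lee}, and of infinitesimal action noise in \citet[Example 3]{LW}. The product form of the doubly robust bias is well known \citep{DRL,Tang}, as is the cross-fitting argument \citep{DML}. \citet{HJ} derive gradient estimators by differentiating value estimators; see also \citet{EOPPG} and \citet{Xu}. Integration by parts against the kernel and orthogonality of Bellman residuals appear in KU. Our contribution is to combine these ideas so that the separate expansions become unnecessary.

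\section{Offline RL with Deterministic Policies}

Both theorems use the overlap condition
\begin{equation}\label{eq:overlap}
\E\int\mathbf 1\{\tau_t(S_t)+hu\notin[0,1]\}\,|k^{(j)}(u)|\rD u=O\bigl((nh)^{-1/2}\bigr),\qquad t\le H.
\end{equation}
Under the bandwidth conditions below, Markov's inequality gives \eqref{eq:overlap} whenever $\tau_t$ stays a fixed distance from $0$ and $1$. For the value this holds for every kernel. For the gradient it holds if $\int|u|^3(|k|+|k^{(1)}|)<\infty$, which covers the Gaussian, biweight, and triweight kernels.

\subsection{Off-Policy Deterministic Policy Evaluation}

Let $\hat v_t(s)=\int\kappa_t\hat q_t\rD a$ and $\hat\delta_t=R_t+\hat v_{t+1}(S_{t+1})-\hat q_t(S_t,A_t)$. The MDRK estimator is $\hat J=\P_n\hat\phi$, where
\[
\hat\phi=\hat v_1+\sum_{t=1}^H\frac{\hat w_t\kappa_t}{\hat\pi_t}\,\hat\delta_t .
\]
Let $\eps$ be the largest sup-norm error among $\hat\pi_t,\hat w_t,\hat q_t$, $t\le H$. Define
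\begin{equation}\label{eq:eta}
e^w_t=\max\{\|\hat\pi_t-\pi_t\|_\infty,\|\hat w_t-w_t\|_\infty\},\qquad
e^q_t=\|\hat q_t-q_t\|_\infty,\qquad
\eta=\max_{t\le H}e^w_t(e^q_t+e^q_{t+1}).
\end{equation}
The leading terms involve $\sigma_t^2(s,a)=\var[r_t+v^\ev_{t+1}(s_{t+1})\mid s_t=s,a_t=a]$ and
\[
B=\sum_{t=1}^H\E_\ev\Biggl[r_t\Biggl\{\frac{p_t^{(2)}(r_t\mid s_t,a_t)}{p_t(r_t\mid s_t,a_t)}
+\sum_{j<t}\frac{p_{j+1}^{(2)}(s_{j+1}\mid s_j,a_j)}{p_{j+1}(s_{j+1}\mid s_j,a_j)}\Biggr\}\Biggr].
\]
Here a ratio $p^{(2)}/p$ means that the factor $p$ in the trajectory density is replaced by $p^{(2)}$.

\begin{theorem}[KU, Theorem 4, corrected]\label{thm:value}
Suppose $\E\eps=o(1)$, $\E\eta=o((nh)^{-1/2})$, $nh^5=O(1)$, and \eqref{eq:overlap} holds for $j=0$. Then
\[
\E\hat J-J=\tfrac12h^2M_2(k)B+o\bigl((nh)^{-1/2}\bigr).
\]
If moreover $\E\eta^2=o((nh)^{-1})$, then
\[
\var[\hat J]=\frac{\Omega_2^{(0)}(k)}{nh}\{V_0+o(1)\},\qquad
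V_0=\sum_{t=1}^H\E_\ev\left[\frac{w^\ev_t(s_t)\,\sigma_t^2(s_t,a_t)}{\pi_t(a_t\mid s_t)}\right].
\]
The MSE is then $O(h^4+(nh)^{-1})$, whose order is smallest for $h=\Theta(n^{-1/5})$. For $h=cn^{-1/5}$,
\[
\E(\hat J-J)^2\le\frac{R_{\max}^2H^2}{4n^{4/5}}\left\{c^4M_2^2(k)\Gamma_0^2+\frac{C_1C_2\Omega_2^{(0)}(k)}{c}\right\}+o(n^{-4/5}),
\]
where $\Gamma_0=G_1^{(2)}+\frac{H-1}2G_2^{(2)}$.
\end{theorem}

\subsection{Off-Policy Deterministic Policy Gradient Estimation}

Given further estimates $\hat d^w_t,\hat d^q_t$, let $\hat d^v_t(s)=\int(\kappa_t\hat d^q_t+\hat q_t\nabla\kappa_t)\rD a$. The MPGK estimator is $\hat Z=\P_n\hat\psi$, where
\[
\hat\psi=\hat d^v_1+\sum_{t=1}^H\frac{\hat w_t\nabla\kappa_t}{\hat\pi_t}\,\hat\delta_t
+\sum_{t=1}^H\frac{\kappa_t}{\hat\pi_t}\Bigl\{\hat d^w_t\hat\delta_t+\hat w_t(\hat d^v_{t+1}-\hat d^q_t)\Bigr\}.
\]
Now let $\eps$ also include the sup-norm errors of $\hat d^w_t$ and $\hat d^q_t$, and define $\eta$ as in \eqref{eq:eta} from
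\begin{align*}
e^w_t&=\max\{\|\hat\pi_t-\pi_t\|_{1,\infty},\|\hat w_t-w_t\|_\infty,\|\hat d^w_t-d^w_t\|_\infty\},\\
e^q_t&=\max\{\|\hat q_t-q_t\|_{1,\infty},\|\hat d^q_t-d^q_t\|_\infty\}.
\end{align*}

\begin{theorem}[KU, Theorem 5, corrected]\label{thm:gradient}
Suppose $\E\eps=o(1)$, $\E\eta=o((nh^3)^{-1/2})$, $nh^7=O(1)$, and \eqref{eq:overlap} holds for $j=0,1$. Then
\[
\E\hat Z-Z=\tfrac12h^2M_2(k)\nabla B+o\bigl((nh^3)^{-1/2}\bigr).
\]
If moreover $\E\eta^2=o((nh^3)^{-1})$, then
\[
\var[\hat Z]=\frac{\Omega_2^{(1)}(k)}{nh^3}\{V_1+o(1)\},\qquad
V_1=\sum_{t=1}^H\E_\ev\left[\frac{w^\ev_t(s_t)\,\sigma_t^2(s_t,a_t)}{\pi_t(a_t\mid s_t)}\nabla\tau_t(s_t)\nabla\tau_t(s_t)^\top\right].
\]
The MSE is then $O(h^4+(nh^3)^{-1})$, whose order is smallest for $h=\Theta(n^{-1/7})$. For $h=cn^{-1/7}$, the MSE matrix has operator norm at most
\[
\frac{R_{\max}^2H^2\Upsilon^2}{4n^{4/7}}\left\{c^4M_2^2(k)\Gamma_1^2+\frac{C_1C_2\Omega_2^{(1)}(k)}{c^3}\right\}+o(n^{-4/7}),
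\]
where
\[
\Gamma_1=G_1^{(3)}+\tfrac{H-1}2\bigl(G_1^{(2)}G_2^{(1)}+G_1^{(1)}G_2^{(2)}+G_2^{(3)}\bigr)+\tfrac{(H-1)(H-2)}3G_2^{(1)}G_2^{(2)}.
\]
\end{theorem}

\begin{remark}[Relation with the original statements]
The three corrections are the term $e^q_{t+1}$ in $\eta$, which also appears in KU's proofs, the condition on $\E\eta^2$, and \eqref{eq:overlap}. In the other direction, $\eps$ involves no action derivatives, and we do not use $nh\to\infty$. The bias and variance formulas are those of KU. The variance term in each MSE bound is a quarter of theirs, so their bounds hold for large $n$ with no remainder.
\end{remark}

\begin{remark}[First-moment rates]
Without the condition on $\E\eta^2$, the variance formulas still hold for $\hat J-\bar b$ and $\hat Z-\bar b$, where $\bar b$ is the conditional bias in \eqref{eq:decomp}. This term is negligible in $L^1$ at the respective scales $(nh)^{-1/2}$ and $(nh^3)^{-1/2}$.
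\end{remark}

\section{Counterexamples}\label{sec:examples}

Each example below satisfies the hypotheses of KU and two of our three corrections, yet violates a conclusion of both theorems. Let states and rewards be uniform on $(0,1)$, independently of the past, and let $\hat\pi_t=\pi_t$ be uniform. Take the biweight kernel, with $h=n^{-1/5}$ for the value and $h=n^{-1/7}$ for the gradient. Then $w_t=1$, $d^w_t=d^q_t=0$, and $B\equiv0$. The theorems would therefore give bias $o(h^2)$ and variance $O(h^4)$.

Let $\hat q_t=q_t+y_t$. For the value take $\hat w_t=1+z_t$, and for the gradient take $\hat w_t=1$, $\hat d^w_t=z_t$, $\hat d^q_t=0$. The numbers $y_t,z_t$ may depend on the training fold. In the first two examples $\tau_t(s)=\theta$ and $\theta=1/2$. For large $n$, the conditional bias of either estimating function is then $\sum_tz_t(y_{t+1}-y_t)$, with $y_{H+1}=0$.

\paragraph{Adjacent time steps}
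Take $H=2$, $z_1=y_2=1/\log n$, and $z_2=y_1=0$. Every product $e^w_te^q_t$ vanishes, but the bias is $1/\log^2n$.

\paragraph{Second moments}
Take $H=1$, and let $z_1=y_1$ be the indicator that the first reward in the training fold is below $n^{-1/2}$. Then $\E\eta=n^{-1/2}=o(h^2)$, as required. The two folds have independent conditional biases, each with variance of order $n^{-1/2}$. By \eqref{eq:decomp}, the variance of the estimator also has order $n^{-1/2}\gg h^4$.

\paragraph{Overlap}
Take $H=1$, $z_1=0$, $y_1=1/\log n$, and $\tau_1(s)=\theta s$ with $\theta=1/2$. Then $\eta=0$. The expected kernel mass outside $[0,1]$ is $\lambda=(h/\theta)\int_0^1uk(u)\rD u$. The value has bias $y_1\lambda$ and the gradient has bias $y_1\partial_\theta\lambda$. Both have order $h/\log n\gg h^2$.

\section{Conclusion and Future Work}

The horizon-independent rates for the value and the gradient follow from the same three lemmas, applied with zero or one derivative in the policy parameter. The argument also identifies where the hypotheses on nuisances and overlap are needed. We have not addressed KU's conjecture that the rates are minimax optimal under their assumptions.

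\appendix

\section{Proofs of Theorems \ref{thm:value} and \ref{thm:gradient}}\label{sec:proofs}

Set $m=0$ and $\hat\xi=\hat\phi$ for the value, and $m=1$ and $\hat\xi=\hat\psi$ for the gradient. Put
\[
\rho=(nh^{1+2m})^{-1/2}.
\]
The bandwidth condition says that $h^2=O(\rho)$, and it implies $h\to0$. We may take $\theta$ to be scalar. Indeed, restricting $\theta$ to a line with unit direction $\nu$ gives the claims for $\nu^\top\hat Z$, and symmetric matrices and their operator norms are determined by their quadratic forms. A dot denotes $\partial_\theta$.

We take $n$ large, and $\lesssim$ hides constants that do not depend on $n$, $h$, or the data. Each true nuisance is within $\eps$ of a bounded estimate. Taking expectations shows that the true nuisances are uniformly bounded. Hence $\eps\lesssim1$ and $\E\eps^2\to0$.

\subsection{Bias part}

\begin{lemma}\label{lem:bias}
We have $\partial_\theta^mJ^\Kcal=\partial_\theta^mJ+\frac12h^2M_2(k)\,\partial_\theta^mB+o(h^2)$ and
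\begin{equation}\label{eq:close}
\|v_t-v^\ev_t\|_\infty+\|q_t-q^\ev_t\|_\infty+\E|w_t(S_t)-w^\ev_t(S_t)|\lesssim h .
\end{equation}
For $m=1$, also $\|d^v_t\|_\infty\lesssim1$, and $w_t(S_t)$ is differentiable in $\theta$ in $L^1$.
\end{lemma}

\begin{proof}
For $x\in\Rl^H$, let $\E_x$ denote expectation under the deterministic policy $a_t=\tau_t(s_t)+x_t$. For every bounded function $f$ of the states and rewards, the substitution $a_t=\tau_t(s_t)+hu_t$ gives
\begin{equation}\label{eq:mixture}
\E_\Kcal f=\int_{\Rl^H}\E_{hu}[f]\,\prod_{t=1}^Hk(u_t)\rD u .
\end{equation}

Under $\E_x$, the density of the states and rewards is $p_1(s_1)$ times a product of factors $p(\cdot\mid s_t,\tau_t(s_t)+x_t)$. Each factor is $C^{2+m}$ in the action as a map into $L^1$, with derivatives bounded uniformly in $s_t$. By dominated convergence, the product rule therefore applies in $L^1$, up to twice in $x$ and $m$ times in $\theta$, in any order, and the derivatives are continuous in $x$. Here $\partial_\theta$ acts on a factor as $\dot\tau_t(s_t)\partial_a$. Integrating from the last variable backward bounds the $L^1$ norm of each resulting term by the product of the constants $G^{(i)}$ of its differentiated factors, times $\Upsilon$ if $\partial_\theta$ was applied.

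Thus $F(x)=\partial_\theta^m\E_x\sum_tr_t$ is $C^2$ with bounded Hessian. By \eqref{eq:mixture} and Taylor's theorem,
\[
\partial_\theta^mJ^\Kcal=\int F(hu)\prod_tk(u_t)\rD u=F(0)+\tfrac12h^2M_2(k)\,\Delta F(0)+o(h^2).
\]
The linear and mixed terms vanish because $\int uk(u)\rD u=0$. The remainder integrates to $o(h^2)$ because it is $o(h^2)$ for each $u$ and is $\lesssim h^2|u|^2$. Clearly $F(0)=\partial_\theta^mJ$. The integral $\E_xr_t$ contains $t-1$ transition factors and one reward factor, and $x_j$ occurs only in the $j$th of these. So $\Delta F(0)=\partial_\theta^mB$.

Finally, \eqref{eq:mixture} and the bounds on first derivatives give $|\E_\Kcal f-\E_\ev f|\lesssim h\|f\|_\infty$. For $m=1$, they also show that the density of the states and rewards under $\E_\Kcal$ is differentiable in $\theta$ in $L^1$, with $|\partial_\theta\E_\Kcal f|\lesssim\|f\|_\infty$. These bounds hold uniformly for the process started at any time and state. The remaining claims follow by taking $f$ to be the sum of future rewards or $\operatorname{sign}(w_t-w_t^\ev)(s_t)$, and using $q_t-q^\ev_t=\E[v_{t+1}-v^\ev_{t+1}\mid s_t,a_t]$.
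\end{proof}

\subsection{Effect of estimating the nuisances}

In the next two lemmas the nuisance estimates are held fixed, and $\E$ averages over a fresh trajectory.

\begin{lemma}\label{lem:mean}
We have $|\E\hat\xi-\partial_\theta^mJ^\Kcal|\lesssim\eta+\rho\eps$.
\end{lemma}

\begin{proof}
Set $\pi_t/\hat\pi_t=0$ outside $[0,1]$, and define
\[
\alpha_t=\hat w_t\pi_t/\hat\pi_t-w_t,\qquad
\beta_t=\E[\hat v_{t+1}-v_{t+1}\mid s_t,a_t]-(\hat q_t-q_t).
\]
By the Bellman equation, $\beta_t=\E[\hat\delta_t\mid s_t,a_t]$. Since $\E_\Kcal\hat q_t=\E_\Kcal\hat v_t$, telescoping gives
\[
J^\Kcal=\E\hat v_1+\sum_t\E_\Kcal\hat\delta_t=\E\hat v_1+\sum_t\E\int\kappa_tw_t\beta_t\rD a,
\]
with integrands evaluated at $(S_t,a)$. The mean $\E\hat\phi$ is the same expression with $\hat w_t\pi_t/\hat\pi_t$ in place of $w_t$. Hence
\begin{equation}\label{eq:identity}
\E\hat\phi-J^\Kcal=\sum_t\E\int\kappa_t\alpha_t\beta_t\rD a .
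\end{equation}

\emph{Case $m=0$.} On $[0,1]$ we have $|\alpha_t|\lesssim e^w_t$ and $|\beta_t|\lesssim e^q_t+e^q_{t+1}$, so this region contributes $\lesssim\eta$. Elsewhere $|\alpha_t\beta_t|\lesssim\eps$, which contributes $\lesssim\rho\eps$ by \eqref{eq:overlap}.

\emph{Case $m=1$.} Identity \eqref{eq:identity} holds for every parameter and all bounded nuisances. Apply it at $\theta+\gamma$ with nuisances $\hat w_t+\gamma\hat d^w_t$, $\hat q_t+\gamma\hat d^q_t$, and $\hat\pi_t$, and differentiate at $\gamma=0$. The derivative of $\hat\phi$ is $\hat\psi$, so
\begin{equation}\label{eq:identity2}
\E\hat\psi-\partial_\theta J^\Kcal=\sum_t\E\int\bigl\{\kappa_t(\dot\alpha_t\beta_t+\alpha_t\dot\beta_t)+\dot\kappa_t\alpha_t\beta_t\bigr\}\rD a,
\end{equation}
where
\[
\dot\alpha_t=\hat d^w_t\pi_t/\hat\pi_t-d^w_t,\qquad
\dot\beta_t=\E[\hat d^v_{t+1}-d^v_{t+1}\mid s_t,a_t]-(\hat d^q_t-d^q_t).
\]
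Differentiation under the integrals is valid for fixed $h$. The factor $w_t$ is differentiable in $L^1$ by Lemma~\ref{lem:bias}. So is $\kappa_t(s,\cdot)$, with difference quotients bounded in $L^1$ uniformly in $s$, because $k^{(1)}\in L^1$. The other factors are bounded and have bounded difference quotients.

Since $\dot\kappa_t=-\dot\tau_t\partial_a\kappa_t$, integration by parts on an interval $I$ gives, for bounded $f$ that is Lipschitz on $I$,
\begin{equation}\label{eq:parts}
\Bigl|\int\dot\kappa_tf\rD a\Bigr|\lesssim\sup_I|f^{(1)}|+\|f\|_\infty\int_{\Rl\setminus I}|\partial_a\kappa_t|\rD a .
\end{equation}
The last integral absorbs the boundary terms because $\kappa_t$ vanishes at infinity. Take $f=\hat q_t-q_t$, first with $I=\Rl$ and then with $I=\emptyset$. This yields
\begin{equation}\label{eq:dv}
\|\hat d^v_t-d^v_t\|_\infty\lesssim\min\{e^q_t,\eps/h\}.
\end{equation}
The definitions of $\alpha_t$ and $\beta_t$, with the bounds on $\pi_t^{(1)}$ and $\int|p^{(1)}_{t+1}|$, now give
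\begin{align*}
|\alpha_t|+|\dot\alpha_t|+|\alpha_t^{(1)}|&\lesssim e^w_t,&
|\beta_t|+|\dot\beta_t|+|\beta_t^{(1)}|&\lesssim e^q_t+e^q_{t+1}&&\text{on }[0,1],\\
|\alpha_t|+|\dot\alpha_t|&\lesssim1,&
|\beta_t|+h|\dot\beta_t|&\lesssim\eps&&\text{on }\Rl.
\end{align*}
Bound the first term of \eqref{eq:identity2} separately on $[0,1]$ and its complement. For the second, use \eqref{eq:parts} with $f=\alpha_t\beta_t$ and $I=[0,1]$. By \eqref{eq:overlap}, each term contributes $\lesssim\eta+(\eps/h)(nh)^{-1/2}=\eta+\rho\eps$.
\end{proof}

\subsection{Variance part}

Let $\delta^\ev_t=R_t+v^\ev_{t+1}(S_{t+1})-q^\ev_t(S_t,A_t)$ and
\[
L=\sum_{t=1}^H\frac{\partial_\theta^m\kappa_t}{\pi_t}\,w^\ev_t\,\delta^\ev_t .
\]

\begin{lemma}\label{lem:var}
We have $\E L=0$, $\;h^{1+2m}\E L^2\to\Omega_2^{(m)}(k)V_m$, and $h^{1+2m}\E(\hat\xi-L)^2\lesssim\eps^2+h$.
\end{lemma}

\begin{proof}
For $j\le m$ and $g\ge0$, the substitution $a=\tau_t(S_t)+hu$ gives
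\begin{equation}\label{eq:scale}
h^{1+2j}\,\E\left[\Bigl(\frac{\partial_\theta^j\kappa_t}{\pi_t}\Bigr)^2g(S_t,A_t)\right]
=\E\left[\dot\tau_t(S_t)^{2j}\int k^{(j)}(u)^2\,\frac{g}{\pi_t}\bigl(S_t,\tau_t(S_t)+hu\bigr)\rD u\right],
\end{equation}
where the integral is over $\{u:\tau_t(S_t)+hu\in[0,1]\}$. If $g$ depends only on the state, the right side is $\lesssim\E g(S_t)$.

The summands of $L$ are martingale differences, so $\E L=0$ and their second moments add. Apply \eqref{eq:scale} with $j=m$ and $g=(w_t^\ev)^2\sigma_t^2$. The function $g/\pi_t$ is bounded and continuous in the action, and $\tau_t(S_t)\in(0,1)$. Dominated convergence gives the stated limit, with one factor $w^\ev_t$ turning $\E$ into $\E_\ev$.

For the last claim, write
\[
\hat\xi-L=\sum_t\frac{\partial_\theta^m\kappa_t}{\pi_t}\Bigl\{\frac{\hat w_t\pi_t}{\hat\pi_t}\hat\delta_t-w^\ev_t\delta^\ev_t\Bigr\}+U,
\]
where $U$ collects the other terms of $\hat\xi$. By \eqref{eq:close} and boundedness, the square of the expression in braces is $\lesssim\eps^2+h^2+|w_t-w_t^\ev|(S_t)$. By \eqref{eq:scale} and \eqref{eq:close}, the sum has second moment $\lesssim h^{-1-2m}(\eps^2+h)$. If $m=0$, then $U=\hat v_1$ is bounded. If $m=1$, then $|\hat d^v_t|\lesssim1+\eps/h$ by \eqref{eq:dv} and Lemma~\ref{lem:bias}. Thus $|U|\lesssim(1+\eps/h)(1+\sum_t|\kappa_t|/\pi_t)$, and \eqref{eq:scale} with $j=0$ gives $h^3\E U^2\lesssim h^2+\eps^2$.
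\end{proof}

\subsection{Combining the parts}

\paragraph{Bias and variance}
Let $\hat\xi_i$ be the estimating function used on $\cu_i$. Let $b_i$ be its conditional mean given the other fold, minus $\partial_\theta^mJ^\Kcal$, and put $\bar b=(b_1+b_2)/2$. Then
\begin{equation}\label{eq:decomp}
\P_n\hat\xi=\partial_\theta^mJ^\Kcal+\P_nL+\bar b+N,\qquad \E N=0,\qquad \E N^2=o(\rho^2).
\end{equation}
Indeed, $N$ is the mean over $i=1,2$ of the conditionally centered average of $\hat\xi_i-L$ on $\cu_i$. Each such average has conditionally independent terms, so Lemma~\ref{lem:var} gives $\E N^2\lesssim\rho^2(\E\eps^2+h)$.

By Lemma~\ref{lem:mean}, $\E|\bar b|=o(\rho)$. Taking expectations in \eqref{eq:decomp}, and using Lemma~\ref{lem:bias} and $h^2=O(\rho)$, proves both bias formulas. If $\E\eta^2=o(\rho^2)$, then Lemma~\ref{lem:mean} also gives $\E\bar b^2=o(\rho^2)$. The standard deviations of $\P_n\hat\xi$ and $\P_nL$ then differ by $o(\rho)$, and Lemma~\ref{lem:var} proves both variance formulas.

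\paragraph{Order of the leading constants}
Apply the product-rule bound from the proof of Lemma~\ref{lem:bias} to the $t$ factors of $\E_xr_t$:
\begin{align*}
|\Delta_x\E_xr_t|&\le R_{\max}\bigl\{G_1^{(2)}+(t-1)G_2^{(2)}\bigr\},\\
|\partial_\theta\Delta_x\E_xr_t|&\le R_{\max}\Upsilon\bigl\{G_1^{(3)}+(t-1)\bigl(G_1^{(2)}G_2^{(1)}+G_1^{(1)}G_2^{(2)}+G_2^{(3)}\bigr)+(t-1)(t-2)G_2^{(1)}G_2^{(2)}\bigr\}.
\end{align*}
Summing over $t$ gives $|\partial_\theta^mB|\le R_{\max}H\Upsilon^m\Gamma_m$. Under the evaluation policy, the residuals $\delta^\ev_t$ are orthogonal and sum to $\sum_tr_t-v^\ev_1(s_1)$. Since $\sum_tr_t\in[0,HR_{\max}]$,
\[
V_m\le C_1C_2\Upsilon^{2m}\,\E_\ev\Bigl[\var_\ev\Bigl(\sum_tr_t\Bigm|s_1\Bigr)\Bigr]\le\tfrac14C_1C_2\Upsilon^{2m}R_{\max}^2H^2 .
\]
For $h=cn^{-1/(5+2m)}$ we have $h^4=c^4n^{-4/(5+2m)}$ and $\rho^2=c^{-1-2m}n^{-4/(5+2m)}$. Adding the squared bias and the variance gives the two MSE bounds. \qed

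\end{document}
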